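# On sample complexity of multistage stochastic programs with Markov data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate how many conditional samples are needed to solve a $T$-stage stochastic program with $n$-dimensional decisions when the data depend on the past through a Markov factor in $[0,1]^d$. The transition law is assumed to be $\gamma$-Hölder in total variation, and the factor to have a bounded transition density. The program is Lipschitz in its bounded decisions, and its cost-to-go varies by at most $\sigma$ with the data. We show that, up to logarithms, $n^kT^3\sigma^2/\varepsilon^2$ samples give an $\varepsilon$-optimal policy, where $k=\lceil d/(2\gamma)\rceil+1$. No density is evaluated. Conversely, if $T>k$ and $e^{-n/C}\le\varepsilon/(\sigma T)\le n^{-C}$, with $C=C(d,\gamma)$, every method needs this order of samples, even for linear programs.

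*Keywords:* Stochastic programming; Conditional sampling; Markov data; Multilevel Monte Carlo; Minimax lower bounds; Complexity

## 1. Introduction

We study the $T$-stage problem

$$\min_{x_1\in\mathcal X_1}F_1(x_1)+\mathbb E\Big[\inf_{x_2\in\mathcal X_2(x_1,\xi_2)}F_2(x_2,\xi_2)+\mathbb E\Big[\cdots+\mathbb E\Big[\inf_{x_T\in\mathcal X_T(x_{T-1},\xi_T)}F_T(x_T,\xi_T)\Big]\Big]\Big],\tag{1}$$

where $x_t\in\mathbb R^n$ and each expectation is conditional on the data observed so far. The costs and constraints are known. The law of the data is available only through draws from its conditional distributions, and we ask how many draws are needed.

Shapiro [16] analyzed the sample average approximation (SAA) of (1) for stagewise independent data. With accuracy $\varepsilon/T$ per stage, his analysis calls for about $nT^2\sigma^2/\varepsilon^2$ successors of every node, where $\sigma$ measures the variability of the cost-to-go. The number of scenarios is then exponential in $T$, and the SAA method cannot avoid this [13]. However, as noted in [16], independence allows one sample to serve all nodes of a stage. Up to logarithms, the number of *draws* is then only

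$$n\,\frac{T^3\sigma^2}{\varepsilon^2}.\tag{2}$$

For dependent data, a case left open in [16], every node of the tree needs its own sample, and the number of draws is exponential too.

In this paper we determine what replaces (2) when the dependence is carried by a $d$-dimensional Markov factor with a bounded transition density and a transition law that is $\gamma$-Hölder in total variation. Under assumptions (A1)–(A4) below the answer is, up to logarithms,

$$n^{k}\,\frac{T^3\sigma^2}{\varepsilon^2},\qquad k:=\Big\lceil\frac d{2\gamma}\Big\rceil+1.\tag{3}$$

Theorem 1 shows that this many draws give an $\varepsilon$-optimal first-stage solution and an $\varepsilon$-optimal policy. Theorem 2 shows that, for policies, every method needs this many when $T>k$ and $\varepsilon/(\sigma T)$ is polynomially, but not exponentially, small in $n$. Thus the dependence changes neither the power of $T$ nor the power of $\varepsilon$ in (2). It raises the power of the *decision* dimension. For Lipschitz transitions this power is 2 for one or two factors, 3 for three or four factors, and so on.

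Several earlier approaches avoid the exponential growth in $T$.

- Grid and kernel methods put $d$ into the exponent of the accuracy [5,12]. For instance, Park and Hanasusanto [12], who use only observed trajectories, obtain the order $T^{d+3}\varepsilon^{-d-2}$.
- Random mesh methods [3,4,14] share samples between nodes by likelihood ratios, so they have to evaluate transition densities.
- Closest to our upper bound is the work of Belomestny [2]. For discounted problems with finitely many actions and transitions continuous in total variation, he shows that $\varepsilon^{-2-o(1)}$ draws suffice as $\varepsilon\to0$, all other parameters being fixed.

We take from [2] the idea of correcting a table of conditional expectations by a short look-ahead. We also use multilevel differences [6,7], which were applied to nested problems in [1,2,15]. The look-ahead in [2] gets deeper as $\varepsilon\to0$, and here each additional step would cost a factor $n$. Our main new device is a table far too large to compute, of which only random parts are filled in. This bounds the depth by a constant, and the lower bound shows that the resulting power of $n$ is exact.

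Throughout, $|\cdot|$ is the maximum norm, $\|Y\|_p:=(\mathbb E|Y|^p)^{1/p}$, and $O(1)$ denotes an absolute constant.

## 2. Sampling approximations of multistage programs with Markov data

Let $T\ge2$, $d\ge1$ and $\xi_t=(z_t,\omega_t)\in\Xi_t:=[0,1]^d\times\Omega_t$. Here $z_t$ is the factor, and $\omega_t$ collects the remaining data, of any dimension. The vector $\xi_1$ is deterministic. We write $\mathcal X_1=\mathcal X_1(x_0,\xi_1)$ and $F_1=F_1(\cdot,\xi_1)$ with a dummy $x_0$, and put $X_0:=\{x_0\}$. Let $\lambda,\kappa,L\ge1$ and $\gamma\in(0,1]$.

**(A1)** The conditional law of $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$ is $P_t(\cdot|z_t)$, and $|P_t(A|z)-P_t(A|z')|\le\lambda|z-z'|^\gamma$ for all $z,z'$ and all measurable $A$.

**(A2)** Under each $P_t(\cdot|z)$ the factor $z_{t+1}$ has a Lebesgue density bounded by $\kappa$.

Write $P_t^zg:=\int g\,dP_t(\cdot|z)$. For $\xi=(z,\omega)$ the cost-to-go functions are

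$$Q_t(x,\xi):=\inf_{y\in\mathcal X_t(x,\xi)}\{F_t(y,\xi)+\bar Q_{t+1}(y,z)\},\qquad \bar Q_{t+1}(y,z):=P_t^zQ_{t+1}(y,\cdot),$$

with $\bar Q_{T+1}:=0$. The optimal value of (1) is $\vartheta^*:=Q_1(x_0,\xi_1)$.

**(A3)** There are known sets $X_t\subset\mathbb R^n$ of diameter at most $D$ with $\emptyset\ne\mathcal X_t(x,\xi)\subset X_t$ for all $x\in X_{t-1}$ and $\xi\in\Xi_t$. The functions $F_t$ are bounded. The functions $F_t(\cdot,\xi)$ and $Q_t(\cdot,\xi)$, and the multifunctions $\mathcal X_t(\cdot,\xi)$ in the Hausdorff metric, are $L$-Lipschitz.

**(A4)** $|Q_t(x,\xi)-Q_t(x,\xi')|\le\sigma$ for all $t\ge2$, $x\in X_{t-1}$ and $\xi,\xi'\in\Xi_t$.

As usual, infima and approximate minimizers are taken to be measurable. We need neither convexity nor continuity of the costs in $\xi$.

A *method* repeatedly and adaptively chooses $t$ and $z\in[0,1]^d$ and receives a fresh draw from $P_t(\cdot|z)$. Its *sample size* is the expected number of draws. A point $x_1\in\mathcal X_1$ is $\varepsilon$-optimal if $F_1(x_1)+\bar Q_2(x_1,z_1)\le\vartheta^*+\varepsilon$.

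A method gives an *$\varepsilon$-optimal policy* if, observing an actual trajectory stage by stage, it makes feasible decisions with expected total cost at most $\vartheta^*+\varepsilon$. The expectation is over both the trajectory and the draws. All draws made before or during this run are counted.

We now construct our method. Fix $\varepsilon\in(0,\sigma]$ and $\alpha\in(0,1)$. Put $e_j:=2^{1-j}\sigma$, let $J$ be the smallest integer with $e_J\le\varepsilon/(12T)$, and put $\eta:=e_J$. Then $2^J\le48T\sigma/\varepsilon$.

Let $G_t\subset X_t$ be a $\nu$-net, $\nu:=\eta/(3L^2)$, with at most $M:=(1+D/\nu)^n$ points. For $w\in\mathbb R^{G_t}$ define

$$\tilde w(y):=\max_{x\in G_t}\{w(x)-L|x-y|\},\qquad B_t(\xi,w)(x):=\inf_{y\in\mathcal X_t(x,\xi)}\{F_t(y,\xi)+\tilde w(y)\}.$$

The function $B_t(\xi,w)$ is $2L^2$-Lipschitz on $X_{t-1}$. We regard it as a vector by restricting it to $G_{t-1}$. Let $W_t(z)$ be the restriction of $\bar Q_{t+1}(\cdot,z)$ to $G_t$. Its extension lies between $\bar Q_{t+1}(\cdot,z)-2L\nu$ and $\bar Q_{t+1}(\cdot,z)$. We therefore have

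$$|B_t(\xi,w)-B_t(\xi,w')|\le|w-w'|,\qquad Q_t(\cdot,\xi)-\eta\le B_t(\xi,W_t(z))\le Q_t(\cdot,\xi).\tag{4}$$

Next put

$$m:=\lceil2J\gamma/d\rceil,\qquad p:=\max\{2,\log M,\log(1/\alpha)\},\qquad\Lambda:=(320J)^2p.$$

Divide $[0,1]^d$ into $K$ equal cubic cells of side $1/\lceil(2^{m+3}\lambda)^{1/\gamma}\rceil$. Then $K\le K_04^J$, where $K_0:=(32\lambda)^{d/\gamma}$. Denote by $v(z)$ the cell containing $z$, and by $z_v$ the center of cell $v$. Set

$$\rho_i:=\min\{1,\kappa K_0\Lambda4^{J-i}/K\},\qquad N_{ij}:=\lceil\Lambda4^{j-i}/\rho_i\rceil .$$

For each stage $t$ give the cells independent marks $u_{t,v}$, uniform on $[0,1]$, and let $S_t^i:=\{v:u_{t,v}\le\rho_i\}$. Note that $S_t^{i+1}\subset S_t^{i}$.

We define random estimates $\hat W_t^j(z)$, $1\le j\le J$, and $\hat U_t(z)$ of $W_t(z)$ backward in time, starting from $\hat W_T^j=\hat U_T=0$. Fix any points $\xi_t^\circ=(z_t^\circ,\omega_t^\circ)\in\Xi_t$, and put

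$$V_t^0:=B_t(\xi_t^\circ,\hat U_t(z_t^\circ)),\qquad\hat V_t^0(\xi):=V_t^0,\qquad\hat V_t^j(\xi):=B_t(\xi,\hat W_t^j(z))\quad(j\ge1).$$

For $t<T$, using draws $\xi^l=(z^l,\omega^l)$ from $P_t(\cdot|z)$, let

$$\hat\Delta_t^{ij}(z):=\frac1{N_{ij}\rho_i}\sum_{l=1}^{N_{ij}}\mathbf 1\{v(z^l)\in S_{t+1}^i\}\big[\hat V_{t+1}^i(\xi^l)-\hat V_{t+1}^{i-1}(\xi^l)\big].\tag{5}$$

This is an inverse probability weighting in the sense of [8]. The bracket is evaluated only if the indicator equals one. With $j^-:=\max\{j-m,0\}$ and $j^+:=\min\{j+3,J\}$, define

$$A_t^j(v):=V_{t+1}^0+\sum_{i=j^-+1}^{j^+}\hat\Delta_t^{ij}(z_v),\qquad
\hat W_t^j(z):=A_t^j(v(z))+\sum_{i=1}^{j^-}\hat\Delta_t^{ij}(z),\tag{6}$$

$$\hat U_t(z):=V_{t+1}^0+\sum_{i=1}^J\hat\Delta_t^{iJ}(z).\tag{7}$$

The marks, the vectors $V_t^0$ and the table entries $A_t^j(v)$ are generated once and stored. Every other evaluation uses fresh draws.

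By (5), an entry $A_t^j(v)$ is consulted only if $v\in S_t^j$, and only such entries are computed. For the analysis we regard all entries as defined, each from its own draws. This does not change the output.

Finally, at stage $t$ of the actual trajectory the method evaluates $w=\hat U_t(z_t)$. It takes as $x_t$ an $\eta$-minimizer of $F_t(\cdot,\xi_t)+\tilde w$ over $\mathcal X_t(x_{t-1},\xi_t)$.

## 3. Sample size estimates

We use two standard moment inequalities, proved in the appendix. Put $q:=p/2$.

**Lemma 1.** *Let $\mathcal H$ be a sigma-algebra.*

(i) *If random vectors $Y_l$ of dimension at most $M$ are conditionally independent given $\mathcal H$, then*
$$\Big\|\sum_l(Y_l-\mathbb E[Y_l|\mathcal H])\Big\|_p\le6\sqrt p\,\Big\|\sum_l|Y_l|^2\Big\|_q^{1/2}.$$

(ii) *If $Z_l\in[0,1]$ are conditionally independent given $\mathcal H$, then $\|\sum_lZ_l\|_q\le2\|\sum_l\mathbb E[Z_l|\mathcal H]\|_q+q$.*

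Let $\mathcal F_t$ be generated by the vectors $V_s^0$ and the full tables of stages $s\ge t$, and by the marks of stages $s>t$. An evaluation of $\hat V_t^j(\xi)$ depends only on $\mathcal F_t$ and fresh draws. In particular, it is independent of the marks of stage $t$. Define

$$\bar V_t^j(\xi):=\mathbb E[\hat V_t^j(\xi)|\mathcal F_t],\qquad U_t(z):=P_t^z\bar V_{t+1}^J,\qquad V_t^*(\xi):=B_t(\xi,U_t(z)),$$

with $U_T:=0$. We compare all levels with the random function $U_t$ rather than with $W_t$. The error accumulated over later stages is then common to all levels and cancels in (5).

**Lemma 2.** *For all $t$, $z$, $\xi$ and $1\le j\le J$,*

$$\|\hat W_t^j(z)-U_t(z)\|_p\le e_j,\qquad\|\hat U_t(z)-U_t(z)\|_p\le\eta,\tag{8}$$

$$\|U_t(z)-W_t(z)\|_p\le2(T-t)\eta,\tag{9}$$

$$\|\hat V_t^i(\xi)-V_t^*(\xi)\|_p\le e_i\qquad(t\ge2,\ 0\le i\le J).\tag{10}$$

**Proof.** First, (8) and (9) imply (10) at the same stage. For $i\ge1$ this follows from (4). For $i=0$, note that (4) and (9) give

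$$\|V_t^*(\xi)-Q_t(\cdot,\xi)\|_p\le(2(T-t)+1)\eta.\tag{11}$$

Use (11) at $\xi$ and at $\xi_t^\circ$, together with (A4) and $\|V_t^0-V_t^*(\xi_t^\circ)\|_p\le\eta$. The left side of (10) is then at most $\sigma+4T\eta\le e_0$.

Inequalities (8) and (9) are trivial for $t=T$. Suppose that the lemma holds at stage $t+1$. Since $V_{t+1}^*$ is $\mathcal F_{t+1}$-measurable, (10) also holds with $\bar V_{t+1}^i$ in place of $\hat V_{t+1}^i$. By Minkowski's inequality,

$$\|U_t(z)-P_t^zV_{t+1}^*\|_p\le\eta.\tag{12}$$

Together with (11) at stage $t+1$, this proves (9).

To prove (8), fix $z$ and $i\le j^+$, and drop the index $t+1$. Let $Y(\xi):=\hat V^i(\xi)-\hat V^{i-1}(\xi)$, so that $\|Y(\xi)\|_p\le3e_i$. For a cell $v$ let $I_v:=\mathbf 1\{v\in S^i\}$, let $\pi_v\le\kappa/K$ be its probability under $P_t(\cdot|z)$, and let

$$g_v:=\int\mathbf 1\{z'\in v\}\,(\bar V^i-\bar V^{i-1})(\xi')\,P_t(d\xi'|z).$$

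Then $\|g_v\|_p\le3e_i\pi_v$. Moreover,

$$\Big\|\sum_vI_v\pi_v\Big\|_q\le3\rho_i.\tag{13}$$

This is clear if $\rho_i=1$. Otherwise apply Lemma 1(ii) to the variables $I_v\pi_vK/\kappa$, whose means sum to $\rho_iK/\kappa\ge\Lambda\ge q$.

Given $\mathcal F_{t+1}$ and the marks of stage $t+1$, the terms of (5) are independent, and $\hat\Delta_t^{ij}(z)$ has mean $\sum_vI_vg_v/\rho_i$. Write $N=N_{ij}$ and $I^l=I_{v(z^l)}$, and note that $N\rho_i\ge\Lambda/64\ge q$. For fixed $\xi$, the vector $Y(\xi)$ is independent of these marks and of the points $\xi^l$. Conditioning on the marks and points, and using Minkowski's inequality, Lemma 1(ii) and (13), we get

$$\Big\|\sum_lI^l|Y(\xi^l)|^2\Big\|_q\le9e_i^2\Big\|\sum_lI^l\Big\|_q\le9e_i^2(6N\rho_i+q)\le63e_i^2N\rho_i.$$

Lemma 1(i) now gives

$$\Big\|\hat\Delta_t^{ij}(z)-\sum_v\frac{I_vg_v}{\rho_i}\Big\|_p\le48e_i\sqrt{\frac p{N\rho_i}}\le48e_j\sqrt{\frac p\Lambda}.\tag{14}$$

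In the same way, $\|\sum_vI_v|g_v|^2\|_q\le9e_i^2\|\sum_vI_v\pi_v^2\|_q\le27e_i^2\rho_i\kappa/K$. If $\rho_i<1$, Lemma 1(i) with $\mathcal H=\mathcal F_{t+1}$ yields

$$\Big\|\sum_v\frac{I_vg_v}{\rho_i}-\sum_vg_v\Big\|_p\le32e_i\sqrt{\frac{p\kappa}{K\rho_i}}\le32\eta\sqrt{\frac p\Lambda}.\tag{15}$$

If $\rho_i=1$, the left side of (15) vanishes. By (14), (15) and the choice of $\Lambda$,

$$\|\hat\Delta_t^{ij}(z)-P_t^z(\bar V^i-\bar V^{i-1})\|_p\le e_j/(4J).$$

Summing over $i$ in (7) proves the second part of (8). Summing in (6), with $v=v(z)$, shows that $\hat W_t^j(z)$ is within $e_j/4$, in the norm $\|\cdot\|_p$, of

$$P_t^z\bar V^{j^+}+(P_t^{z_v}-P_t^z)(\bar V^{j^+}-\bar V^{j^-}).$$

The first term equals $U_t(z)$ if $j^+=J$. Otherwise it is within $e_{j+3}+e_J\le e_j/4$ of $U_t(z)$. In the second term, the signed measure has total variation norm at most $2^{-m-2}$ by (A1), and the integrand has norm at most $2e_{j^-}\le2^{m+1}e_j$. That term therefore has norm at most $e_j/2$, which proves (8). □

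We next bound the loss. By (4), the first-stage decision has suboptimality at most $2\eta+2|\hat U_1(z_1)-W_1(z_1)|$. By Lemma 2 the $L^p$ norm of this bound is at most $4T\eta\le\varepsilon/3$. By Markov's inequality it exceeds $\varepsilon$ with probability at most $3^{-p}\le\alpha$.

For the policy, let $\Phi_t$ be the value at $x_t$ of the extension of $U_t(z_t)$. The choice of $x_t$ gives

$$F_t(x_t,\xi_t)+\Phi_t\le B_t(\xi_t,U_t(z_t))(x_{t-1})+\eta+2|\hat U_t(z_t)-U_t(z_t)|.$$

For $t\ge2$ let $x'$ be a point of $G_{t-1}$ nearest to $x_{t-1}$. The first term on the right is at most $V_t^*(\xi_t)(x')+2L^2\nu$, and $U_{t-1}(z_{t-1})(x')\le\Phi_{t-1}+L\nu$. The actual trajectory is independent of the stored quantities. Conditioning on those and on the past, and using (8) and (12), we obtain

$$\mathbb E[F_t(x_t,\xi_t)+\Phi_t]\le\mathbb E\Phi_{t-1}+5\eta.$$

For $t=1$, (4), (8) and (9) give $\mathbb E[F_1(x_1)+\Phi_1]\le\vartheta^*+(2T+1)\eta$. Since $\Phi_T\ge-\eta$, the expected total cost is at most $\vartheta^*+7T\eta\le\vartheta^*+\varepsilon$.

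It remains to count the draws. Let $\mathcal C_j$ be the supremum over $t$ and $z$ of the expected number of fresh draws in one evaluation of $\hat W_t^j(z)$. Put $\mathcal C_0:=0$ and $\Gamma_j:=1+2\max_{i\le j}4^{-i}\mathcal C_i$.

Since $K\le K_04^J$, we have $\rho_i\ge4^{-i}$. Thus $N_{ij}\le2\Lambda4^j$ and $N_{ij}\rho_i\le2\Lambda4^{j-i}$. The cost of evaluating a bracket in (5) is independent of the marks of stage $t+1$. Hence the expected cost of $\hat\Delta_t^{ij}(z)$, including the rejected draws, is at most

$$N_{ij}+N_{ij}\rho_i(\mathcal C_i+\mathcal C_{i-1})\le2\Lambda4^j\Gamma_i.$$

By (6), $\Gamma_j=1$ for $j\le m$, and $\Gamma_j\le5\Lambda J\,\Gamma_{j-m}$ for $j>m$. As $J\le(k-1)m$, it follows that $\Gamma_J\le(5\Lambda J)^{k-2}$.

A table entry of level $j$ therefore costs at most $4^j(5\Lambda J)^{k-1}$ in expectation. The same bound, with $j=J$, holds for an evaluation of $\hat U_t$, which is needed at most twice per stage. The cost of an entry is independent of whether it is selected, and the expected number of selected entries is $K\rho_j\le\kappa K_0\Lambda4^{J-j}$. The sample size is thus at most

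$$T(\kappa K_0\Lambda J+2)\,4^J(5\Lambda J)^{k-1}\le\kappa K_0\,T\,4^J(5\Lambda J)^k.$$

Let $\mathcal L:=\log[2T(\sigma+DL^2)/(\varepsilon\alpha)]$. Since $J\le O(1)\mathcal L$ and $p\le O(1)n\mathcal L$, we have proved the following.

**Theorem 1.** *Suppose that (A1)–(A4) hold, $\varepsilon\in(0,\sigma]$, $\alpha\in(0,1)$ and $k=\lceil d/(2\gamma)\rceil+1$. The method of Section 2 gives an $\varepsilon$-optimal policy, and its first-stage decision is $\varepsilon$-optimal with probability at least $1-\alpha$. Its sample size is at most*

$$\kappa\lambda^{d/\gamma}\,\big[O(1)\,n\mathcal L^4\big]^k\,\frac{T^3\sigma^2}{\varepsilon^2}.\tag{16}$$

The next example shows that the power $k$ cannot be lowered. It hides one bit in each node so that few coordinates of a code word reveal nothing about it, as in the coset coding of Ozarow and Wyner [11]. From now on $c,C,C'$ are positive constants depending only on $d$ and $\gamma$.

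**Example 1.** We construct a linear program with $k+1$ stages. Let $n\ge2$ and let the accuracy parameter $a$ satisfy

$$e^{-n/C}\le a\le n^{-C},\tag{17}$$

where $C$ is large. This forces $n$ to be large and $a$ to be small.

*The code.* Put $\ell:=n-1$. By the Gilbert–Varshamov bound [10], there is a subgroup $\mathcal D\subset\{\pm1\}^\ell$ with at least $2^{\ell/6}$ elements, in which every word other than the identity has at least $\ell/4$ entries equal to $-1$.

A *character* is a homomorphism $\chi:\mathcal D\to\{\pm1\}$. Call it *short* if it is a product of at most $\ell/100$ coordinate functions, the empty product included. By the entropy bound for binomial sums there are at most $2^{\ell/12}$ short characters. Fix a character $\chi_0$ that is not short.

*The cells.* Since $k-2<d/(2\gamma)$, we can fix $\mu\in(0,1]$ with $(k-2)(2+2\mu)\gamma/d\le1-\mu$. At stage $t=2,\dots,k$ divide $[0,1]^d$ into cubic cells of side $h_t$, where

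$$1/h_2:=\lfloor n^{1/d}\rfloor,\qquad1/h_t:=\lceil a^{-(2+2\mu)/d}\rceil\quad(3\le t\le k).$$

Stage 2 has $n_1\in[2^{-d}n,n]$ cells, and each later stage has $K'\in[a^{-2-2\mu},2^da^{-4}]$ cells. Put $\theta_t:=h_t^\gamma$ for $3\le t\le k$, and define $\theta_2$ by

$$\theta_2\theta_3\cdots\theta_k=10\,[8(d+1)]^{k-1}a.\tag{18}$$

The choice of $\mu$ gives $\theta_2\le C'a^\mu$. For large $C$ we therefore have $\theta_t\le\min\{h_t^\gamma,1/400\}$ for $t=2,\dots,k$.

Each cell $v$ of stage $t$ carries an unknown word $w_{t,v}\in\mathcal D$. Let $w_t(z)$ be the word of the cell containing $z$, and let $\phi_t(z):=1-2|z-z_{v(z)}|/h_t$. The function $\phi_t$ vanishes on cell boundaries and has mean $1/(d+1)$ on every cell.

*The data.* The factor $z_2$ is uniform, and we put $\chi_2:=\chi_0$ and $\tau_2:=1$. For $t\ge3$ let $\omega_t=(i_t,\chi_t,\tau_t,\zeta_t)$. Here $z_t$, the index $i_t\in\{1,\dots,\ell\}$, the nontrivial character $\chi_t$ and the sign $\tau_t$ are uniform, mutually independent, and independent of the past. Define

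$$b_t:=\tau_t\,\chi_t(w_t(z_t))\quad(2\le t\le k),\qquad b_{k+1}:=\tau_{k+1}.$$

Given the past and the other components of $\xi_{t+1}$, the sign $\zeta_{t+1}$ has mean

$$\theta_t\,\phi_t(z_t)\,w_t(z_t)(i_{t+1})\,b_{t+1}.\tag{19}$$

For each $i$, the function $z\mapsto\phi_t(z)w_t(z)(i)$ is bounded by 1 and is $(2/h_t)$-Lipschitz. Hence

$$|P_t(A|z)-P_t(A|z')|\le\theta_t\min\{1,|z-z'|/h_t\}\le|z-z'|^\gamma.$$

So (A1) and (A2) hold with $\lambda=\kappa=1$.

*The program.* Let $\mathcal X_1:=[0,1]^{n_1}$, with coordinates indexed by the cells of stage 2. For $t\ge2$ the decision $x_t=(s_t,y_t)\in\mathbb R\times\mathbb R^\ell$ must satisfy

$$s_2=x_1(v(z_2)),\qquad s_{t}=\tfrac12\big(s_{t-1}+\zeta_ty_{t-1}(i_t)\big)\quad(t\ge3),$$

$$y_t\in s_t\operatorname{conv}\{w\in\mathcal D:\tau_t\chi_t(w)=1\}.$$

The last cost is $F_{k+1}:=-s_{k+1}\tau_{k+1}$, and $F_t:=0$ for $2\le t\le k$. The cost $F_1$ is specified below.

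We claim that for $t\ge2$,

$$Q_t(x_{t-1},\xi_t)=-s_t(\alpha_t+\beta_tb_t),$$

where $\alpha_{k+1}=0$, $\beta_{k+1}=1$, and for $t\le k$ the coefficients $\alpha_t,\beta_t\in[0,1]$ depend only on $\phi_t(z_t)$ and $\chi_t$. Denote their means by $\bar\alpha_t,\bar\beta_t$.

Suppose the claim holds at stage $t+1$. The sign $b_{t+1}$ is fair and independent of $(z_{t+1},i_{t+1},\chi_{t+1})$, so (19) gives

$$-\bar Q_{t+1}((s,y),z)=\tfrac12\big[s\bar\alpha_{t+1}+\theta_t\phi_t(z)\bar\beta_{t+1}\langle y,w_t(z)\rangle/\ell\big].$$

If $b_t=1$, the maximum of $\langle y,w_t(z_t)\rangle/\ell$ over feasible $y$ is $s$. If $b_t=-1$, the group property shows that it is $s\varrho(\chi_t)$, where

$$\varrho(\chi):=\max\Big\{\frac1\ell\sum_iw(i):w\in\mathcal D,\ \chi(w)=-1\Big\}\le\frac12.$$

This proves the claim, with $\beta_t=\frac14\theta_t\phi_t(z_t)(1-\varrho(\chi_t))\bar\beta_{t+1}$. Thus $\bar\beta_t\ge\theta_t\bar\beta_{t+1}/(8(d+1))$, and (18) gives $\bar\beta_2\ge10a$.

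Put $F_1(x_1):=\bar\alpha_2\sum_vx_1(v)/n_1$. The first-stage objective becomes $-\bar\beta_2\sum_vx_1(v)\chi_0(w_{2,v})/n_1$. The suboptimality of $x_1$ is therefore

$$\bar\beta_2\operatorname{err}(x_1)\ge10a\operatorname{err}(x_1),\qquad\operatorname{err}(x_1):=\frac1{n_1}\sum_v\Big|x_1(v)-\frac{1+\chi_0(w_{2,v})}2\Big|\in[0,1].\tag{20}$$

The costs and constraints do not depend on the words. With $X_t:=\{(s,y):|y|\le s\le1\}$ for $t\ge2$, we have $|Q_t|\le1$, and (A3) and (A4) hold with $L=1$ and $D=\sigma=2$.

The following result is proved in the appendix.

**Proposition 1.** *For suitable $c$ and $C$, let (17) hold and let the words of Example 1 be independent and uniform on $\mathcal D$. Every method that makes at most $N:=c\,n^k/a^2$ draws has $\mathbb E\operatorname{err}(x_1)\ge0.45$.*

Suppose that a method has sample size at most $N/20$, averaged over the words. It exceeds $N$ draws with probability at most $0.05$. Comparing it with its truncation at $N$ draws gives

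$$\mathbb E\operatorname{err}(x_1)\ge0.4.\tag{21}$$

By (20), a method that is $a$-optimal with probability at least $3/4$ has $\mathbb E\operatorname{err}(x_1)\le0.35$. It therefore needs sample size greater than $N/20$. This remains true if we append dummy stages, with uniform factors, zero costs and a single feasible decision.

For policies, place $R:=\lfloor T/(k+1)\rfloor\ge T/(2k+2)$ independent copies of Example 1 one after another, followed by dummy stages, and take $a:=\varepsilon/R$. The first stage of each later copy has a uniform factor and ignores the preceding decision. Later copies only add constants to $Q_t$, so (A1)–(A4) hold with unchanged parameters.

Suppose that the average sample size is at most $RN/40$. Then at least half of the copies receive on average at most $N/20$ draws. Inequality (21) applies to the first decision in each such copy, since the other copies and the preceding trajectory can be simulated without knowing its words. The loss of a policy is at least the sum of the suboptimalities of these first decisions. By (20) its mean is at least $(R/2)\cdot4a=2\varepsilon$. Enlarging $C$ and decreasing $c$, we obtain the following.

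**Theorem 2.** *Let $d\ge1$, $\gamma\in(0,1]$, $k=\lceil d/(2\gamma)\rceil+1$, $n\ge2$ and $T\ge k+1$. There are $c,C>0$, depending only on $d$ and $\gamma$, such that the following hold on the class of programs with linear costs and polyhedral constraints that satisfy (A1)–(A4) with $\lambda=\kappa=L=1$ and $D=\sigma=2$.*

(i) *If $e^{-n/C}\le\varepsilon\le n^{-C}$, every method that finds an $\varepsilon$-optimal first-stage decision with probability at least $3/4$ on this class has worst-case sample size at least $c\,n^k/\varepsilon^2$.*

(ii) *If $e^{-n/C}\le\varepsilon/T\le n^{-C}$, every method that gives an $\varepsilon$-optimal policy on this class has worst-case sample size at least $c\,n^kT^3/\varepsilon^2$.*

Other values of $\sigma$ follow by scaling the costs.

## 4. Discussion

For policies, in the range of Theorem 2(ii), the two theorems agree in $n$, $T$ and $\varepsilon$ up to logarithms and constants depending on $d$ and $\gamma$.

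The exponent has a simple explanation. At relative accuracy $a$ per stage, rejection sampling can find selected cells among about $a^{-2}$ cells, but not among many more. Such cells have diameter $a^{2\gamma/d}$ in total variation, and each step of the recursion gains this factor. About $d/(2\gamma)$ steps are needed, and each costs a factor $n$.

Fast mixing does not lower the exponent. In Example 1 the factors $z_t$ are independent and uniform, and the data from stage $t+2$ on are independent of the data up to stage $t$.

Some upper restriction on $\varepsilon/T$ in Theorem 2(ii) is unavoidable. A full grid needs about $nT(T\sigma/\varepsilon)^{2+d/\gamma}$ draws, which is less than (3) when $n$ is very large. The lower restriction only excludes cases in which $n^k$ is itself polylogarithmic in $T/\varepsilon$. We have not determined the transition between the grid bound and (3), nor the exact power of $T$ when only the first-stage decision is wanted.

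Our estimates concern sampling effort. The method of Section 2 solves a static problem at every point of a net, so its arithmetic cost is exponential in $n$. Its constants are large, and it must be able to start the sampler at a prescribed value of the factor. Theorem 2 allows such starts and unlimited computation, but it does not cover methods that can evaluate transition densities. The polyhedra in Example 1 may have exponentially many facets.

## 5. Appendix

**Proof of Lemma 1.** (i) Let $\epsilon_l$ be independent fair signs. Use symmetrization conditionally on $\mathcal H$, bound the maximum over coordinates by their sum, and apply Khintchine's inequality $\|\sum\epsilon_lt_l\|_p\le\sqrt p\,(\sum t_l^2)^{1/2}$ (see [9]). This gives

$$\mathbb E\Big|\sum_l(Y_l-\mathbb E[Y_l|\mathcal H])\Big|^p\le2^p\,\mathbb E\Big|\sum_l\epsilon_lY_l\Big|^p\le2^pMp^{p/2}\,\mathbb E\Big(\sum_l|Y_l|^2\Big)^{p/2}.$$

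The claim follows because $2M^{1/p}\le2e<6$.

(ii) Let $Z:=\sum_l(Z_l-2\mathbb E[Z_l|\mathcal H])$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^Z\le1$. The inequality $\max\{x,0\}^q\le q^qe^x$ then gives $\|\max\{Z,0\}\|_q\le q$. □

**Proof of Proposition 1.** We remove the stages one at a time. Draws from $P_1$ do not depend on the words and can be ignored. For $2\le t\le k$ consider two kinds of procedures. Both output a point $x_1$, and both may make up to $N$ draws from each of $P_2,\dots,P_{t-1}$.

- A *coin procedure* of level $t$ with budget $\mathcal B$ may also request at most $\mathcal B$ coins. A coin for $(v,i)$ is a fresh random sign with mean $\theta_tw_{t,v}(i)$.
- A *reading procedure* of level $t$ with budget $\mathcal B$ may also read entries $w_{t,v}(i)$. At most $\mathcal B$ words may have more than $\ell/100$ of their entries read.

One procedure *imitates* another with error $\delta$ if their joint laws of the output and the words of stage 2 differ by at most $\delta$ in total variation distance.

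By (19), a draw from $P_t(\cdot|z)$ can be produced by generating uniform $z',i,\chi,\tau$ and setting

$$\zeta=\psi\,Y\,b_{t+1}.\tag{22}$$

Here $Y$ is a coin of level $t$ for $(v(z),i)$, and $\psi$ is an independent sign with mean $\phi_t(z)$. Since $b_{k+1}=\tau$, the given method is a coin procedure of level $k$ with budget $N$. We take $c\le1$ and $C$ so large that $N\le a^{-2-\mu}$.

*Step 1. A coin procedure of level $t$ with budget $\mathcal B$ is imitated by a reading procedure of level $t$ with budget $400^3\theta_t^2\mathcal B/\ell$, with error at most $h_t^{-d}e^{-\ell/80000}$.*

Put $\delta_0:=1/400$ and $m_0:=\lfloor(\delta_0/\theta_t)^2\rfloor\ge(\delta_0/\theta_t)^2/2$. Let $\Pi_\pm$ be the law of $m_0$ independent signs with mean $\pm\theta_t$. Their Hellinger affinity is $(1-\theta_t^2)^{m_0/2}$, so their total variation distance is at most

$$\sqrt{1-(1-\theta_t^2)^{m_0}}\le\theta_t\sqrt{m_0}\le\delta_0.$$

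Hence $\Pi_\pm=(1-\delta_0)\Pi_0+\delta_0\Pi'_\pm$ for some probability laws $\Pi_0$ and $\Pi'_\pm$.

Flag every pair $(v,i)$ independently with probability $\delta_0$. At the first request for an unflagged pair, generate its first $m_0$ coins from $\Pi_0$. For a flagged pair, read the entry and use the corresponding law $\Pi'_\pm$. If more than $m_0$ coins are requested for a pair, read the entry and generate further coins directly. For any words, this reproduces the law of the coins exactly.

The imitator gives up if some word has more than $\ell/200$ flagged entries. By Hoeffding's inequality and a union bound, this has at most the stated probability. Otherwise, a word with more than $\ell/100$ entries read has received more than $m_0\ell/200$ requests. There are at most $200\mathcal B/(m_0\ell)\le400^3\theta_t^2\mathcal B/\ell$ such words.

*Step 2. Let $t\ge3$ and $r:=\lceil4/\mu\rceil$. A reading procedure of level $t$ with budget $\mathcal B$ is imitated by a coin procedure of level $t-1$ with budget $r\mathcal B$, with error at most*

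$$a+N2^r\,2^{\ell/12}/(2^{\ell/6}-1).\tag{23}$$

Fix the words of stages before $t$. Draws from $P_2,\dots,P_{t-2}$ are passed on unchanged. The components $(z^l,i^l,\chi^l,\tau^l)$ of the $l$th draw from $P_{t-1}$ do not depend on the point queried, so we generate them in advance for all $l\le N$.

The imitator gives up unless the following two conditions hold:

(a) no cell of stage $t$ contains more than $r$ of the points $z^l$;

(b) no nonempty product of characters $\chi^l$, over indices whose points lie in a common cell, is short.

Condition (a) fails with probability at most $N(N/K')^r\le a^{-3+\mu r}\le a$. Under (a) there are at most $N2^r$ products in (b). Conditioning on all factors but one shows that each is short with probability at most $2^{\ell/12}/(2^{\ell/6}-1)$. This gives (23). From now on, condition on components that satisfy (a) and (b).

By (22), to answer the $l$th draw it suffices to supply

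$$o^l:=Y^l\chi^l(w_t(z^l)),$$

where $Y^l$ is the corresponding coin of level $t-1$. Call a cell of stage $t$ *closed* until the procedure asks to read more than $\ell/100$ of its entries. At that moment, before the request is answered, the cell is *opened*. The imitator acts as follows.

- If a draw falls in a closed cell, it supplies a fresh fair sign as $o^l$.
- If an entry of a closed cell is read, it samples that entry from the uniform law on $\mathcal D$, conditioned on the entries already read in this cell.
- When a cell is opened, it requests the coins $Y^l$ of all earlier draws that fell there. It then chooses the word uniformly among those that agree with the entries read and satisfy $\chi^l(w)=o^lY^l$ for these draws.
- For an open cell it uses the chosen word, and requests a coin for each new draw that falls there.

By (a), at most $r\mathcal B$ coins are requested.

To check that this simulation is exact, consider the true experiment and include the words of open cells in its history. We claim that, given the history:

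- the closed cells, each with its word and the coins of the draws that fell there, are independent;
- in each closed cell, these coins are independent and have their original laws;
- given these coins, the word is uniform among those that agree with the entries read and satisfy $\chi^l(w)=o^lY^l$.

This is true initially. Recall that if the values of some characters at a uniform word are given, any other character either lies in the group they generate, and is determined, or is a fair sign.

Suppose a new draw falls in a closed cell. By (b), its character is not generated by the earlier characters of this cell and the coordinates read. Thus $o^l$ is fair for every value of the coins. Observing it leaves their law unchanged and adds one equation for the word.

Suppose next that an entry is read and the cell remains closed. If this coordinate is generated by the coordinates already read, it is determined by them. If not, it is not generated by them together with the characters $\chi^l$ either, since otherwise a nonempty product of those characters would be short. It is then fair for every value of the coins, and their law is again unchanged.

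Finally, opening a cell reveals a word with the claimed conditional law and does not affect other cells. The claim follows by induction. In every case the next answer has the conditional law used by the imitator, which proves Step 2.

*Step 3. Conclusion.* Apply Steps 1 and 2 alternately, starting at level $k$. We arrive at a reading procedure of level 2 whose budget, by (18), is

$$N\,r^{k-2}\prod_{t=2}^k\frac{400^3\theta_t^2}{\ell}\le\frac{C'Na^2}{\ell^{k-1}}\le\frac{n_1}{20},$$

provided that $c$ is small enough.

This procedure learns about the words only by reading entries. Since $\chi_0$ is not short, $\chi_0(w_{2,v})$ is conditionally fair for every word with at most $\ell/100$ entries read. Each such cell contributes $1/2$ in conditional expectation to the sum in (20). The procedure therefore has $\mathbb E\operatorname{err}(x_1)\ge\frac12\cdot\frac{19}{20}=0.475$.

By (17), both $N$ and the numbers of cells are at most $2^de^{4n/C}$. For large $C$, the fewer than $2k$ imitation errors therefore sum to at most $0.025$. Since $\operatorname{err}\in[0,1]$, the original method has $\mathbb E\operatorname{err}(x_1)\ge0.45$. □
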